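\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\define}{\triangleq}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\esup}{ess\,sup}

\title{The Saddle-Point Method without a Worst-Case Pair}
\author{Claude}
\date{Autonomous unpublished manuscript}

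\begin{document}
\maketitle

\begin{abstract}
The saddle-point accountant estimates the privacy of a composition from one worst-case pair of distributions. When a mechanism has no such pair, an adaptive adversary switches between pairs, and the optimal privacy curve $\delta_n$ after $n$ rounds is the value of a control problem. We determine the order of $\delta_n(nr)$ at \emph{every} rate $r$ strictly between the largest mean and the largest value of the privacy loss. We assume uniformly bounded exponential moments and a finite, or more generally subanalytic, family of pairs. Ties and degeneracies are allowed. Either the moments accountant is tight up to a constant, or it loses a factor of order $n^{\alpha}$, where $\alpha\in(0,1/2]$ solves a nonlinear eigenvalue problem. In the second case, under a non-lattice condition, we obtain an asymptotic formula with relative error $o(1)$. The main tool is a local limit theorem for controlled random walks in any dimension. It also proves the local limit theorem for uniformly elliptic controlled martingales conjectured by Armstrong and Zeitouni, provided one step law is non-lattice and the radius of the target lies outside a countable set.
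\end{abstract}

\section{Introduction}

A system protected by differential privacy (DP) answers many queries, and each query may depend on the earlier answers. The task of a privacy accountant is to say how much the whole interaction reveals. The answer is usually given in the following terms.

\begin{definition}[$(\eps,\delta)$-DP \cite{DKMMN}]
A mechanism is $(\eps,\delta)$-DP if its output distributions $P$ and $Q$ on any two neighboring datasets satisfy $P(E)\le e^{\eps}Q(E)+\delta$ for all events $E$.
\end{definition}

Let $\delta_n(\eps)$ be the least valid $\delta$ after $n$ adaptive rounds. Sharp accountants, such as \cite{GLW,GKKM,SPA}, begin by replacing the mechanism with a single dominating pair $(P,Q)$ \cite{ZDW}. The privacy loss then becomes a sum of independent variables with a common cumulant generating function (CGF) $K$. Alghamdi et al.\ \cite{SPA} apply the saddle-point method to this sum. At $\eps=nr$, with $K'(t)=r$, their estimate is asymptotic to the Bahadur--Rao expression \cite{BR}
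\begin{equation}\label{eq:SP}
\delta_{\mathrm{SP}}(\eps)\define\frac{e^{nK(t)-t\eps}}{t(t+1)\sqrt{2\pi nK''(t)}}.
\end{equation}
The numerator is the bound of the moments accountant \cite{Abadi}. The denominator is what the saddle-point method gains.

As \cite{SPA} points out, this approximates the \emph{composition curve} of the dominating pair, which is only an upper bound on $\delta_n$. If the mechanism cannot itself produce a dominating pair, the two curves differ by a factor exponential in $n$ (Remark~\ref{rem:exp}). We ask what replaces \eqref{eq:SP} for $\delta_n$ itself.

Let $K$ now be the upper envelope of the CGFs of all the pairs that the mechanism can produce, and let $t$ maximize $tr-K(t)$. Assume that these pairs have uniformly bounded exponential moments and form a finite or subanalytic family, and that $r$ lies strictly between the largest mean and the largest value of the privacy loss. We show that there are two possibilities. If $K(t+s)+K(t-s)-2K(t)$ is not $O(s^2)$, then the saddle-point gain disappears:\footnote{We write $a_n\asymp b_n$ if $a_n/b_n$ stays between two positive constants for large $n$, and $a_n\sim b_n$ if $a_n/b_n\to1$. The letters $c$ and $C$ denote positive constants that may change from line to line.}
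\begin{equation}
\boxed{\delta_n(nr)\asymp e^{nK(t)-tnr}.}
\end{equation}
Otherwise $\delta_n(nr)\asymp n^{-\alpha}e^{nK(t)-tnr}$ for an exponent $\alpha\in(0,1/2]$. If, in addition, some pair attaining $K(t)$ is non-lattice, then for $\eps=nr+O(\sqrt n)$,
\begin{equation}\label{eq:main}
\boxed{\delta_n(\eps)\sim C\,n^{-\alpha}\,U\!\left(\frac{\eps-nr}{\sqrt n}\right)e^{nK(t)-t\eps}.}
\end{equation}
Here $\tau^{-\alpha}U(x/\sqrt\tau)$ is a self-similar solution of a nonlinear parabolic equation, which is determined by three tilted moments of each pair. For a single pair this is the heat equation, and \eqref{eq:main} gives back \eqref{eq:SP}.

The work has three main features.
\begin{enumerate}
\item \textbf{Every rate, with no genericity assumption.} The pair attaining $K(t)$ need not be unique, and $K$ need not be smooth at $t$. Ties arise, for instance, from calibrating two mechanisms to the same concentrated DP parameter (Section~\ref{sec:examples}). The limiting equation can then be fully nonlinear, with a non-Gaussian profile $U$.

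\item \textbf{A local limit theorem for controlled walks.} Formula \eqref{eq:main} is the one-dimensional case of Theorem~\ref{thm:llt}, in which a controller chooses the mass, mean and covariance of each step in $\BR^d$. For centered, uniformly elliptic steps, Armstrong and Zeitouni \cite{AZ} found the order of the best probability of hitting a ball at time $n$, and conjectured that it has exact asymptotics. We prove this for all but countably many radii, whenever one of the step laws is non-lattice.

\item \textbf{Regularity from a single control.} The obstacle identified in \cite{AZ} is the lack of a regularity theory for the discrete Bellman equation. Theorem~\ref{thm:holder} gives the estimate that is needed. The steps may be asymmetric and mutually singular, and the optimal strategy need never use the non-lattice law.
\end{enumerate}

Our results are asymptotic, for a fixed mechanism and rate, and are not numerical certificates for a given $n$. The constant in \eqref{eq:main} is identified only as a limit.

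Section~\ref{sec:setup} gives the model and reviews earlier work. Section~\ref{sec:method} develops the method, Section~\ref{sec:results} contains the main theorems, and Section~\ref{sec:examples} gives examples. The longer proofs are in the appendices.

\section{Setup and Related Work}\label{sec:setup}

\paragraph{Privacy curves.} We describe a mechanism by a family $\{(P_\theta,Q_\theta)\}_{\theta\in\Theta}$ of pairs of equivalent probability measures. The index $\theta$ specifies a query and an ordered pair of neighboring datasets. To keep the datasets fixed throughout the interaction, let $\theta$ range over queries only. The privacy loss random variable (PLRV) is $L_\theta\define\log\frac{dP_\theta}{dQ_\theta}(X)$ with $X\sim P_\theta$. Its privacy curve and CGF are
\[
\delta_{L_\theta}(\eps)\define\BE\big[(1-e^{\eps-L_\theta})^+\big],\qquad K_\theta(t)\define\log\BE\big[e^{tL_\theta}\big].
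\]
A pair is \emph{dominating} if its curve lies above every $\delta_{L_\theta}$ at all real $\eps$.

\paragraph{Adaptive composition.} We use the composition game of \cite{DRV,DDR}. In round $j$ the adversary chooses $\theta_j$ in view of the earlier outputs. It receives a sample from $P_{\theta_j}$ or $Q_{\theta_j}$, according to a hidden bit. The \emph{optimal privacy curve} $\delta_n(\eps)$ is the supremum of $\BE[(1-e^{\eps-L_{\theta_1}-\cdots-L_{\theta_n}})^+]$ over all strategies. Conditioning on the first output gives the standard recursion
\begin{equation}\label{eq:bellman}
\delta_0(\eps)=(1-e^\eps)^+,\qquad \delta_{n+1}(\eps)=\sup_{\theta}\BE\big[\delta_n(\eps-L_\theta)\big],\qquad\eps\in\BR.
\end{equation}

\begin{assumption}\label{as:mom}
The set $\Theta$ is a compact metric space, the law of $L_\theta$ is weakly continuous in $\theta$, and $\sup_\theta K_\theta(t)<\infty$ for every real $t$.
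\end{assumption}

\begin{assumption}\label{as:tame}
For each $t>0$, the set $\{(\BE[e^{tL_\theta}],\BE[L_\theta e^{tL_\theta}],\BE[L_\theta^2e^{tL_\theta}]):\theta\in\Theta\}\subset\BR^3$ is subanalytic.
\end{assumption}

Assumption~\ref{as:tame} holds for every finite family. It also holds if $\Theta$ is a compact semialgebraic set and the three moments are real-analytic near $\Theta$. An example is the family of two-point pairs to which \cite{DDR} reduces the exponential mechanism.

\paragraph{The saddle point.} For $t\ge0$ let $K(t)\define\max_\theta K_\theta(t)$, so that $K(t)/t$ is the R\'enyi DP parameter of order $1+t$. Put $\KL\define\max_\theta\BE[L_\theta]$ and $r_\infty\define\sup_\theta\esup L_\theta$, and fix
\[
r\in(\KL,r_\infty).
\]
The function $K$ is convex, with $K(0)=0$, $K'(0+)=\KL>0$ and $K(t)/t\to r_\infty$. Hence $tr-K(t)$ attains its maximum at some $t>0$. A pair with $K_\theta(t)=K(t)$ is called \emph{extremal}. Its PLRV is not constant, since a constant PLRV is zero and $K(t)>0$. The same observation at every positive argument shows that $K$ is strictly convex, so $t$ is unique. By Danskin's theorem,
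\begin{equation}\label{eq:danskin}
r\in\partial K(t)=\operatorname{conv}\{K_\theta'(t):\theta\text{ extremal}\}.
\end{equation}

\begin{remark}\label{rem:exp}
For $s>0$, Fubini's theorem gives $\BE[e^{sL}]=s(s+1)\int_\BR e^{s\eps}\delta_L(\eps)\,d\eps$. Suppose that no member of the family is dominating. Then the pair whose curve is $\delta_1$, which is the best dominating pair \cite{ZDW}, has a CGF strictly above $K$ on $(0,\infty)$. By Cram\'er's theorem its composition curve at $nr$ exceeds $e^{nK(t)-tnr}\ge\delta_n(nr)$ by a factor exponential in $n$.
\end{remark}

\paragraph{Adaptivity in privacy and testing.} Dong, Durfee and Rogers \cite{DDR} showed that adaptive composition of exponential mechanisms can be strictly less private than non-adaptive composition, and bounded it using moment generating functions. Cesar and Rogers \cite{CR} showed that the order of the mechanisms can matter. Hayashi \cite{Hayashi} proved that adaptivity does not change the error exponents for discriminating two classical channels. The exponential factor in our formulas is therefore the expected one, and our subject is the prefactor.

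\paragraph{Controlled walks.} Gurel-Gurevich, Peres and Zeitouni \cite{GPZ} found that controlling the variance of a martingale changes the power of $n$ in its local probabilities. The closest work to ours is \cite{AZ}, which identifies that power and proves matching bounds up to constants. The power comes from self-similar solutions studied in \cite{KPV,AT}. The results of \cite{AZ} concern centered probability measures and do not give a limit. Tilting \eqref{eq:bellman} produces steps that also drift and lose mass.

\paragraph{Borrowed tools.} Proposition~\ref{prop:limit} is a variant of Peng's central limit theorem \cite{Peng}, proved by Krylov's mollification method \cite{Krylov}. Theorem~\ref{thm:holder} is an estimate of Krylov--Safonov type, and it rests on a discrete form of the Aleksandrov--Bakelman--Pucci--Krylov--Tso contact argument \cite{Tso}. Estimates of this type are known for difference operators on meshes \cite{KT}, and for walks with a uniformly distributed component in every step \cite{ABP}. Renormalization of parabolic equations appears in \cite{BKL}, and we construct the eigenfunction by the fixed-point argument of Krein and Rutman \cite{KR}.

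\section{Saddle-Point Methodology for Adaptive Composition}\label{sec:method}

\subsection{Exponential Tilting of the Recursion}

We tilt every pair by the same $t$ and normalize by the same constant $e^{K(t)}$:
\begin{equation}\label{eq:tilt}
\mu_\theta(E)\define\BE\big[e^{tL_\theta-K(t)}\mathbf 1\{L_\theta-r\in E\}\big],\qquad u_n(x)\define e^{t(nr+x)-nK(t)}\,\delta_n(nr+x).
\end{equation}
Each $\mu_\theta$ has mass at most one, with equality for the extremal pairs. The recursion \eqref{eq:bellman} becomes $u_n=T^nu_0$, where $u_0(x)=e^{tx}(1-e^x)^+$ and, with $\calF=\{\mu_\theta\}$,
\begin{equation}\label{eq:T}
Tf(x)\define\sup_{\mu\in\calF}\int f(x-y)\,\mu(dy).
\end{equation}

We study \eqref{eq:T} for a general family $\calF$ of finite measures on $\BR^d$. Write
\[
g_\mu\define1-\mu(\BR^d),\qquad m_\mu\define\int y\,d\mu,\qquad\Sigma_\mu\define\int yy^{\top}d\mu,
\]
and let $\calF_1$ be the set of members of mass one. For a vector $p$ and a symmetric matrix $B$, put
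\begin{equation}\label{eq:H}
H(p,B)\define\sup_{\mu\in\calF}\Big\{-g_\mu-m_\mu\cdot p+\tfrac12\tr(\Sigma_\mu B)\Big\}.
\end{equation}

\begin{definition}\label{def:adm}
A weakly compact family $\calF$ is \emph{admissible} if:
\begin{enumerate}
\item[(A1)] $\sup_{\mu\in\calF}\int e^{a|y|}d\mu<\infty$ for every $a$;
\item[(A2)] $\Sigma_\mu$ is nonsingular for every $\mu\in\calF_1$;
\item[(A3)] there are $\gamma\in(0,1/2]$ and a real function $H_0$, with $H_0(\lambda p,\lambda^2B)=\lambda^2H_0(p,B)$ for $\lambda>0$, such that $|H(p,B)-H_0(p,B)|\le C(|p|^2+|B|)^{1+\gamma}$ near the origin.
\end{enumerate}
The family is \emph{non-lattice} if the characteristic function of some $\mu_*\in\calF_1$ has modulus less than one away from the origin.
\end{definition}

For the rest of this section $\calF$ is admissible. We record some consequences. Since $H$ grows at most linearly, the bound in (A3) holds globally, and $|H|$ and $|H_0|$ are at most $C(|p|^2+|B|)$. Taking $B=0$ and optimizing over $p$ shows that $\calF_1$ is nonempty and that
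\begin{equation}\label{eq:drift}
|m_\mu|^2\le Cg_\mu\qquad(\mu\in\calF).
\end{equation}
In words, drift must be paid for with mass. As $\lambda\to0$, the maximizers in $H(\lambda p,\lambda^2B)$ therefore have $g_\mu=O(\lambda^2)$ and accumulate in $\calF_1$. It follows that
\begin{equation}\label{eq:H0}
H_0(p,B)\le C|p|^2+\max_{\mu\in\calF_1}\tfrac12\tr(\Sigma_\mu B).
\end{equation}
It also follows that
\begin{equation}\label{eq:split}
H_0(p,B)=H_0(p,0)+\tfrac12\tr(\Sigma B)\quad\text{if }\Sigma_\mu=\Sigma\text{ for all }\mu\in\calF_1.
\end{equation}

We apply $T$ only to nonnegative functions. It is monotone, subadditive and positively homogeneous, it commutes with translations, and it fixes constants. In particular $|Tf-Tf'|\le T|f-f'|$, so $T$ increases neither uniform distances nor moduli of continuity.

For real $N\ge1$ let $D_Nf\define f(\cdot/\sqrt N)$ and $T_N\define D_N^{-1}TD_N$. By \eqref{eq:drift} and (A1), $T$ multiplies $e^{s\cdot x}$ by at most $e^{C|s|^2}$ when $|s|\le1$. Now $e^{-a|x|}$ is an infimum of exponentials, and $|x|^2\le2n\sum_i\cosh(x_i/\sqrt n)$. Hence
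\begin{equation}\label{eq:tails}
T_N^k\,e^{-a|\cdot|}\le e^{Ck/N}e^{-a|\cdot|}\quad(0<a\le1),\qquad T^n(|\cdot|^2)(x)\le Cn\quad(|x|\le\sqrt n).
\end{equation}

\subsection{The Scaling Limit}

On the scale $\sqrt N$, the operator $T$ approximates the equation $\partial_\tau W=\calH[W]$, where
\[
\calH[W]\define W\,H_0\big(\nabla W/W,\nabla^2W/W\big).
\]

\begin{proposition}\label{prop:limit}
For every bounded, uniformly continuous $f\ge0$, the limit
\[
S_\tau f\define\lim_{N\to\infty}T_N^{\lfloor N\tau\rfloor}f
\]
exists, uniformly on $\BR^d$ and for bounded $\tau\ge0$. It is continuous in $\tau$ in the uniform norm, and it depends on $\calF$ only through $H_0$. If $f$ is H\"older continuous, the error is $O(N^{-c})$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:limit}.
\end{proof}

The operators $S_\tau$ form a semigroup and inherit the properties of $T$ listed above. Replacing $N$ by $\lambda^2N$ gives a scaling law, and the ordinary central limit theorem gives a lower bound:
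\begin{equation}\label{eq:S}
S_\tau[f(\lambda\,\cdot)](x)=(S_{\lambda^2\tau}f)(\lambda x),\qquad S_\tau f\ge\mathcal N(0,\tau\Sigma_\mu)*f\quad(\mu\in\calF_1).
\end{equation}

\subsection{Regularity of the Discrete Recursion}

Proposition~\ref{prop:limit} does not apply to $u_0$, which collapses to a point on the scale $\sqrt n$. We must show that the iterates become continuous on that scale. This is not automatic, because a controller might maintain a fine pattern of peaks and keep steering toward them.

\begin{theorem}\label{thm:holder}
Let $\calF$ be admissible and non-lattice. For every sufficiently small $h>0$ there are $C_h,\beta_h>0$ such that, for all bounded, uniformly continuous $f\ge0$, all $N\ge1$ and all $x,x'$,
\[
|T^Nf(x)-T^Nf(x')|\le C_h\left(\frac{1+|x-x'|}{\sqrt N}\right)^{\beta_h}\|f\|_\infty+8\sup_{|z-z'|\le h}|f(z)-f(z')|.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:holder}.
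\end{proof}

The proof has two parts. A contact argument shows that one high value must be preceded by high values in a positive fraction of the cells of space and time. The single law $\mu_*$ then spreads those values to every nearby point.

\subsection{The Self-Similar Profile}

Let $\psi(x)\define e^{-|x|}$ and $\|f\|\define\sup|f|/\psi$. Let $\calK$ be the cone of continuous functions $f\ge0$ with $\|f\|<\infty$.

\begin{proposition}\label{prop:profile}
For every admissible $\calF$ there is exactly one pair $(\alpha,U)\in\BR\times\calK$ with $U(0)=1$ and
\begin{equation}\label{eq:selfsim}
S_{\tau-1}U(x)=\tau^{-\alpha}U(x/\sqrt\tau)\qquad(\tau\ge1).
\end{equation}
Moreover $0<\alpha\le d/2$, and $U$ is a positive, H\"older continuous viscosity solution of
\begin{equation}\label{eq:eigen}
\calH[U]+\tfrac12x\cdot\nabla U+\alpha U=0.
\end{equation}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:profile}.
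\end{proof}

\section{Asymptotic Analysis by a Local Limit Theorem}\label{sec:results}

\subsection{Controlled Random Walks}

\begin{theorem}\label{thm:llt}
Let $\calF$ be admissible. Let $f\not\equiv0$ be continuous, with $0\le f(x)\le Ce^{-c|x|}$.
\begin{enumerate}
\item[(i)] For all large $n$ and all $x$, we have $T^nf(x)\le Cn^{-\alpha}e^{-|x|/\sqrt n}$.
\item[(ii)] Suppose that every ball lies in $\{T^kf>0\}$ for some $k$. Then, for each $A$, we have $T^nf(x)\asymp n^{-\alpha}$ uniformly for $|x|\le A\sqrt n$.
\item[(iii)] If $\calF$ is non-lattice, there is a constant $C(f)>0$ such that
\[
\lim_{n\to\infty}\ \sup_{x\in\BR^d}\big|n^\alpha\,T^nf(\sqrt n\,x)-C(f)\,U(x)\big|=0.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:llt}.
\end{proof}

Let $\calP$ be a Borel set of centered probability laws, supported in a fixed ball of $\BR^d$, whose covariances are bounded below by a fixed positive multiple of the identity. Let $w_a(x,n)$ be the supremum of $\mathbb P[|X_n|\le a]$ over martingales that start at $x$ and have conditional step laws in $\calP$. Armstrong and Zeitouni compare $w_a$ with a positive self-similar solution $\Phi$ of $\partial_\tau\Phi=\sup_{\mu\in\calP}\frac12\tr(\Sigma_\mu\nabla^2\Phi)$, whose local $C^{2,\sigma}$ norms have Gaussian decay \cite[Assumption~2.5 and Section~4.2]{AZ}. The convergence below is the statement that they expected and left open \cite[Eq.~(2.19)]{AZ}.

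\begin{corollary}\label{cor:AZ}
Suppose that $\calP$ contains a non-lattice law. For all but countably many $a>0$ there is $C_a>0$ such that $w_a(x,n)/\Phi(x,n)\to C_a$, uniformly for $|x|\le A\sqrt n$, for every $A$.
\end{corollary}
\begin{proof}
Let $\calF$ be the closure of $\calP$, reflected through the origin. It is admissible with $H=H_0$, and taking the closure does not change $T$ on bounded continuous functions. Taylor's formula shows that $S_{\tau-1}\Phi(\cdot,1)=\Phi(\cdot,\tau)$. By uniqueness in Proposition~\ref{prop:profile}, $\Phi(x,\tau)$ is a multiple of $\tau^{-\alpha}U(x/\sqrt\tau)$.

Consider continuous, compactly supported $f\ge0$. Let $C_-(a)$ be the supremum of $C(f)$ over those below the indicator of $\{|x|\le a\}$, and let $C_+(a)$ be the infimum over those above it. Then $0<C_-(a)\le C_+(a)\le C_-(a')$ for $a<a'$, so $C_-(a)=C_+(a)$ outside a countable set. For such $a$, squeeze $w_a$ between iterates $T^nf$ and apply Theorem~\ref{thm:llt}(iii).
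\end{proof}

\begin{remark}
The non-lattice hypothesis cannot simply be dropped. For the simple random walk and $a=3/2$, the target contains one or two reachable points, depending on $x$, so there is no uniform limit.
\end{remark}

\subsection{The Optimal Privacy Curve}

\begin{theorem}\label{thm:dp}
Let Assumptions~\ref{as:mom} and~\ref{as:tame} hold, let $r\in(\KL,r_\infty)$, and let $t>0$ maximize $tr-K(t)$. Put $\Gamma(s)\define K(t+s)+K(t-s)-2K(t)$. For each $A$, the following hold as $n\to\infty$, uniformly for $|\eps-nr|\le A\sqrt n$.
\begin{enumerate}
\item[(a)] If $\Gamma(s)/s^2$ is unbounded as $s\to0$, then $\delta_n(\eps)\asymp e^{nK(t)-t\eps}$.
\item[(b)] Otherwise the family \eqref{eq:tilt} is admissible, and $\delta_n(\eps)\asymp n^{-\alpha}e^{nK(t)-t\eps}$, where $\alpha\in(0,1/2]$ is given by Proposition~\ref{prop:profile}.
\item[(c)] In case (b), suppose that some extremal PLRV is not supported on an arithmetic progression. Then there is $C>0$, independent of $A$, such that
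\[
\delta_n(\eps)=(C+o(1))\,n^{-\alpha}\,U\!\left(\frac{\eps-nr}{\sqrt n}\right)e^{nK(t)-t\eps}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:dp}.
\end{proof}

In case (b) every extremal pair has $K_\theta'(t)=r$, by \eqref{eq:drift}. It is then tempting to apply the saddle-point accountant to an extremal pair. The next result says when this gives the right order, and when it gives the right constant.

\begin{corollary}\label{cor:SP}
In case (b), $\alpha=1/2$ if and only if $K(t+s)-K_\theta(t+s)=o(s^2)$ for every extremal $\theta$. Suppose that this holds, and compute $\delta_{\mathrm{SP}}$ from a non-lattice extremal pair. Then $\delta_n(nr)/\delta_{\mathrm{SP}}(nr)$ converges to a limit in $[1,\infty)$, which equals one if and only if that pair is dominating.
\end{corollary}
\begin{proof}
Expanding $\int e^{sy}d\mu_\theta$ to second order gives
\begin{equation}\label{eq:KH}
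K(t+s)-K(t)-rs=H_0(-s,s^2)+o(s^2).
\end{equation}
By \eqref{eq:split}, the stated condition therefore means that all extremal pairs have the same tilted variance $v=K_\theta''(t)$ and that $H_0(p,0)=0$ for all $p$. In that case $S$ is the heat semigroup, so $\alpha=1/2$ and $U(x)=e^{-x^2/(2v)}$.

Conversely, let $\alpha=1/2$, and let $v$ be the tilted variance of any extremal pair. The two sides of $S_\tau U\ge\mathcal N(0,\tau v)*U$ have the same integral, so they are equal. Letting $\tau\to\infty$ in \eqref{eq:selfsim} gives $U(x)=e^{-x^2/(2v)}$. Thus $v$ is the same for all extremal pairs, and \eqref{eq:split} and \eqref{eq:eigen} give $H_0(p,0)=0$.

For the last claim, Theorem~\ref{thm:llt} and dominated convergence give $\int u_n\to C\sqrt{2\pi v}$. The limit of the ratio is therefore $t(t+1)\lim_n\int u_n$. Since $u_{n+1}\ge\mu_\theta*u_n$, these integrals are nondecreasing, starting from $\int u_0=1/(t(t+1))$. If $\theta$ is not dominating, then $\delta_1\ne\delta_{L_\theta}$, so $\int u_1>\int u_0$. If it is dominating, then playing $\theta$ in every round is optimal \cite{ZDW}, and the integrals are constant.
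\end{proof}

\section{Examples}\label{sec:examples}

\paragraph{Example 1: Finite families.} Suppose that two extremal pairs have different values of $K'_\theta(t)$. Then $K$ has a corner at $t$, and the moments accountant is tight up to a constant at each rate in the interval $\partial K(t)$.

Otherwise all extremal $\mu_\theta$ are centered, and the other pairs do not affect $H$ near the origin. Let $v_-$ and $v_+$ be the least and greatest tilted variances of extremal pairs. Then $H_0(p,B)=\frac12\max\{v_-B,v_+B\}$, and \eqref{eq:eigen} reads
\[
\max\{v_-U'',v_+U''\}+xU'+2\alpha U=0.
\]
This is the profile equation for Barenblatt's equation of elasto-plastic filtration \cite{KPV}. By scaling, $\alpha$ depends only on $v_-/v_+$. By Corollary~\ref{cor:SP}, $\alpha<1/2$ exactly when $v_-<v_+$.

\paragraph{Example 2: Ties caused by calibration.} Consider the pair $P=(2a,1-2a)$, $Q=(a,1-a)$ for small $a$, with CGF $K_1$. Let $\rho\define\sup_{s>0}K_1(s)/(s(s+1))$ be its zero-concentrated DP parameter \cite{BS16}. Offer the adversary this pair, its reversal, and the Gaussian mechanism with the same $\rho$.

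We have $(\log(2a\,2^s))^+\le K_1(s)\le\log(1+2a(2^s-1))$. Put $s=z\log_2(1/a)$. As $a\to0$, uniformly in $z>0$,
\[
\log(1/a)\,\frac{K_1(s)}{s(s+1)}\longrightarrow(\log2)^2\,\frac{(z-1)^+}{z^2}.
\]
So $\rho$ is of order $1/\log(1/a)$, and the supremum is attained at some $t\sim2\log_2(1/a)$. The reversed pair has privacy loss at most $O(a)$, so $K(s)=\rho s(s+1)$ for all $s>0$. The tilted probability of the second outcome is $a^{1+o(1)}$. Hence $v_-=K_1''(t)<2\rho=v_+$ for small $a$. At $r=\rho(2t+1)$, Theorem~\ref{thm:dp}(c) gives
\[
\delta_n(nr)\sim Cn^{-\alpha}e^{-n\rho t^2}\qquad\text{with }\alpha<1/2.
\]
The Gaussian mechanism alone has $\alpha=1/2$. Thus a second mechanism that is no worse at any R\'enyi order above one raises $\delta_n(nr)$ by a power of $n$.

\paragraph{Example 3: A case that linearizes.} Suppose that $K$ is twice differentiable at $t$, with $\kappa=K''(t)$, and that all extremal pairs have the same tilted variance $v$. By \eqref{eq:split} and \eqref{eq:KH}, $H_0(p,B)=\frac12vB+\frac12(\kappa-v)p^2$. Then $Y=U^{\kappa/v}$ solves the linear equation $vY''+xY'+(2\alpha\kappa/v)Y=0$. Integrating over the line gives $\alpha=v/(2\kappa)$.

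\section{Conclusion}

Without a dominating pair, tilting leads to a controlled walk, and the Gaussian density behind the saddle-point accountant is replaced by a self-similar solution of a nonlinear equation. Under Assumptions~\ref{as:mom} and~\ref{as:tame}, we found the order of the optimal privacy curve at every rate in $(\KL,r_\infty)$. We obtained exact asymptotics when $K$ has bounded second difference quotients at the saddle point and an extremal pair is non-lattice. Exact asymptotics in the other cases remain open, as do the exceptional radii in Corollary~\ref{cor:AZ} and error bounds explicit enough to certify a given $n$.

\appendix

\section{Proof of Proposition~\ref{prop:limit}}\label{app:limit}

Since $T_N$ does not increase uniform distances, it suffices to treat bounded H\"older functions $f\ge0$. Constants may depend on $f$ and on the time horizon.

\emph{Consistency.} Let $\xi\in(0,1)$. Call $W$ \emph{$\xi$-regular} if $W\ge\xi$ and if $W$ and its derivatives of order at most three are $O(\xi^{-3})$. For such $W$, Taylor's formula gives
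\[
T_NW=W+W\,H\Big(\frac{\nabla W}{W\sqrt N},\frac{\nabla^2W}{WN}\Big)+O(\xi^{-3}N^{-3/2}).
\]
By (A3), uniformly in space,
\begin{equation}\label{eq:cons}
N(T_NW-W)=\calH[W]+O(\xi^{-C}N^{-\gamma}),\qquad\calH[W]=O(\xi^{-C}).
\end{equation}

\emph{Continuity.} Put $V_N(\tau)\define T_N^{\lfloor N\tau\rfloor}f$. In space it has the H\"older modulus of $f$. Mollifying $f$ at scale $\xi$ and adding $\xi$ gives a $\xi$-regular function within $C\xi^c$ of $f$. So \eqref{eq:cons} yields $\|T_N^kf-f\|_\infty\le C\xi^c+C\xi^{-C}k/N$. Optimizing over $\xi$, we get
\begin{equation}\label{eq:time}
\|V_N(\tau+\sigma)-V_N(\tau)\|_\infty\le C(\sigma+1/N)^c.
\end{equation}

\emph{Comparison of two scales.} Let $N,N'\ge N_0$. Take a smooth probability density $\chi$ supported in $[0,1]\times\{|y|\le1\}$, and set
\[
W(\tau,x)\define\xi+\iint V_N(\tau+\xi\sigma,x+\xi y)\,\chi(\sigma,y)\,d\sigma\,dy.
\]
This function is $\xi$-regular in $(\tau,x)$, and it is within $C(\xi+1/N_0)^c$ of $V_N$. We have $V_N(\tau+1/N)=T_NV_N(\tau)$ for all $\tau\ge0$. Since a supremum of averages is at most the average of the suprema,
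\[
W(\tau+1/N)\ge T_NW(\tau).
\]
By \eqref{eq:cons}, $\partial_\tau W\ge\calH[W]-C\xi^{-C}N_0^{-\gamma}$. Using \eqref{eq:cons} again, now for $N'$, gives
\[
T_{N'}W(\tau)\le W(\tau+1/N')+C\xi^{-C}N_0^{-\gamma}/N'.
\]
Induction on the number of steps, together with \eqref{eq:time}, yields
\[
V_{N'}\le V_N+C(\xi+1/N_0)^c+C\xi^{-C}N_0^{-\gamma}.
\]
Choose $\xi$ to be a small negative power of $N_0$, and exchange $N$ and $N'$. This gives $|V_N-V_{N'}|\le CN_0^{-c}$, which proves convergence with a rate. Continuity in $\tau$ follows from \eqref{eq:time}. The comparison is unchanged if $T_N$ and $T_{N'}$ come from two admissible families with the same $H_0$, so the limit depends only on $H_0$. \qed

\section{Proof of Theorem~\ref{thm:holder}}\label{app:holder}

Members of $\calF_1$ are centered and have nonsingular covariance. By compactness there is $h_0\in(0,1/2)$ such that, for every $\mu$ with $g_\mu\le h_0$ and every unit vector $e$, we have $\int(e\cdot y)^+d\mu\ge2h_0$. Fix $h\le h_0$. For such $\mu$ and $e$,
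\begin{equation}\label{eq:ell}
\int(e\cdot y-h)^+\,d\mu\ge h_0.
\end{equation}
Tile $\BR^d$ by cubes of diameter $h$. We use Stone's local limit theorem \cite{Stone} for the centered non-lattice law $\mu_*$. It states that, for a fixed cube $Q$ and uniformly in $x$,
\begin{equation}\label{eq:stone}
k^{d/2}\mu_*^{*k}(x+Q)=\operatorname{vol}(Q)\,\varphi(x/\sqrt k)+o(1),
\end{equation}
where $\varphi$ is the density of $\mathcal N(0,\Sigma_{\mu_*})$.

\begin{lemma}\label{lem:osc}
There are $c_h>0$ and $n_h$ with the following property. Let $f$ be uniformly continuous, with $a\le f\le a+1$ for some $a\ge0$, and with $|f(z)-f(z')|\le1/8$ for $|z-z'|\le h$. Then for $n\ge n_h$ the oscillation of $T^nf$ on any ball of radius $\sqrt n$ is at most $1-c_h$.
\end{lemma}
\begin{proof}
Every $f_k\define T^kf$ satisfies the same hypotheses as $f$. If $f_n\le a+3/4$ on the ball, we are done. Otherwise, after a translation, $f_n(0)>a+3/4$ and the ball lies in $\{|x|\le2\sqrt n\}$. We show that $f_n\ge a+c_h$ there.

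Put $w_k\define(f_k-a-1/4)^+$. Then $0\le w_k\le3/4$ and $w_n(0)>1/2$. Subadditivity gives $w_k\le Tw_{k-1}$.

\emph{Contact points.} For parameters $b\in[1/4,1/2]$ and $|p|\le1/(2\sqrt n)$, let
\[
\phi_k(x)\define b+p\cdot x+\frac{|x|^2}{n}+\frac{n-k}{n},\qquad0\le k\le n.
\]
Then $\phi_k\ge3/16$, $\phi_0>w_0$ and $\phi_n(0)<w_n(0)$. Let $k\ge1$ be the first time at which $w_k(x)\ge\phi_k(x)$ for some $x$, and choose such an $x$. Since $\phi_k(x)\le3/4$, we have $|x|\le\sqrt n$. Assign to $(b,p)$ the \emph{cell} $(k,Q)$, where $Q$ is the cube containing $x$. Since $w_k(x)>0$,
\begin{equation}\label{eq:high}
f_k\ge a+1/8\quad\text{on }Q.
\end{equation}

\emph{Each cell receives few parameters.} Suppose that $(b,p)$ and $(b',p')$ have the same cell, with contact points $x$ and $x'$. The difference of their test functions is the affine function $D(z)=b-b'+q\cdot z$, where $q=p-p'$. At time $k-1$ both test functions lie above $w_{k-1}$. Thus $w_{k-1}\le\phi_{k-1}-D^+$. Let $\mu$ attain $Tw_{k-1}(x)$. Then
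\[
\phi_k(x)\le\int\phi_{k-1}(x-y)\,d\mu-\int D^+(x-y)\,d\mu.
\]
We have $|\nabla\phi_{k-1}(x)|\le3/\sqrt n$. By \eqref{eq:drift}, the first integral is at most
\[
\phi_k(x)-\tfrac3{16}g_\mu+C\sqrt{g_\mu/n}+C/n\le\phi_k(x)-\tfrac18g_\mu+C/n.
\]
The same argument applies at $x'$, with some measure $\mu'$. Therefore
\begin{equation}\label{eq:two}
g_\mu+\int\big(D(x)-q\cdot y\big)^+d\mu\le\frac Cn,\qquad g_{\mu'}+\int\big(-D(x')+q\cdot y\big)^+d\mu'\le\frac Cn.
\end{equation}
For large $n$, \eqref{eq:ell} applies to both measures. Since $|x-x'|\le h$, at least one of $D(x)$ and $-D(x')$ is at least $-h|q|$. So \eqref{eq:ell} and \eqref{eq:two} give $|q|\le C/n$. Substituting this into \eqref{eq:two} gives $D(x)\le C/n$ and $-D(x')\le C/n$, and hence $|D(x)|\le C/n$.

Fix $(b,p)$ and $x$. The conditions $|q|\le C/n$ and $|D(x)|\le C/n$ confine $(b',p')$ to a set of volume $Cn^{-d-1}$. The whole parameter set has volume $cn^{-d/2}$. So at least $cn^{d/2+1}$ cells are assigned.

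\emph{Spreading.} At any one time, at most $C_hn^{d/2}$ cubes meet $\{|x|\le\sqrt n\}$. Hence, for some $c'_h>0$, there is a time $k\le(1-c_h')n$ with at least $cn^{d/2}$ assigned cubes. We have
\[
f_n-a\ge\mu_*^{*(n-k)}*(f_k-a).
\]
By \eqref{eq:stone} and \eqref{eq:high}, each of these cubes contributes at least $c''_hn^{-d/2}$ to the right side at every point of $\{|x|\le2\sqrt n\}$, once $n$ is large. This proves the lemma.
\end{proof}

Now let $f$ be as in the theorem, and put
\[
\Omega_k(\ell)\define\sup_{|x-x'|\le\ell}|T^kf(x)-T^kf(x')|.
\]
This is nonincreasing in $k$. We claim that, for a large integer $A=A_h\ge2$ and all $n\ge n_h$,
\begin{equation}\label{eq:iter}
\Omega_{k+n}(\sqrt n)\le\max\big\{(1-c_h/2)\,\Omega_k(A\sqrt n),\ 8\,\Omega_0(h)\big\}.
\end{equation}
Write $\Omega=\Omega_k(A\sqrt n)$. We may assume that $\Omega>8\Omega_0(h)$, and that one of the two points being compared is the origin. Let $\ell=A\sqrt n/2$, and let $a$ be the minimum of $T^kf$ on $\{|x|\le\ell\}$. Let $\tilde f$ be $T^kf$ clipped to the interval $[a,a+\Omega]$. The two functions agree for $|x|\le\ell$. For $|x|>\ell$,
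\[
|T^kf(x)-\tilde f(x)|\le|T^kf(x)-T^kf(0)|\le2\Omega|x|^2/\ell^2.
\]
By \eqref{eq:tails}, $|T^{k+n}f-T^n\tilde f|\le C\Omega/A^2$ on $\{|x|\le\sqrt n\}$. Lemma~\ref{lem:osc} applies to $\tilde f/\Omega$, and \eqref{eq:iter} follows for large $A$.

Finally, let $n=\max\{n_h,\lceil|x-x'|^2\rceil\}$. If $2n>N$, the theorem holds once $C_h$ is large. Otherwise let $J$ be the largest integer with $2nA^{2J}\le N$. Apply \eqref{eq:iter} on consecutive time intervals of lengths $nA^{2J},nA^{2J-2},\dots,n$, whose sum is at most $N$. This gives
\[
\Omega_N(\sqrt n)\le(1-c_h/2)^{J+1}\|f\|_\infty+8\Omega_0(h),
\]
which is the stated bound. \qed

\section{Proof of Proposition~\ref{prop:profile}}\label{app:profile}

We first prove a strong comparison principle.

\begin{lemma}\label{lem:strict}
Let $0\le f\le f'$ be bounded and uniformly continuous, with $f'>0$ and $f\not\equiv f'$. Then $S_\tau f<S_\tau f'$ everywhere, for every $\tau>0$.
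\end{lemma}
\begin{proof}
\emph{Step 1: a ball cannot be avoided for free.} Fix a continuous $\chi:\BR^d\to[0,1]$ that equals one for $|x|\le1/4$ and zero for $|x|\ge1/2$. We show that
\begin{equation}\label{eq:avoid}
S_1(1-\chi)(x)\le1-c\qquad(|x|\le1).
\end{equation}
Let $G(\tau,x)=\tau^{-b}e^{-a|x|^2/\tau}$. Choose $a$ and then $b$ so that $2a\Sigma_\mu\ge I$ and $b\ge a\tr\Sigma_\mu$ on $\calF_1$. Differentiation gives $\partial_\tau G\le\frac12\tr(\Sigma_\mu\nabla^2G)$ for all $\mu\in\calF_1$.

Choose $\sigma>0$ so small that $\eta\define\sup_{|x|\ge1/4}G(\sigma,x)$ satisfies $3\eta\le\min_{|x|\le1}G(1+\sigma,x)$. For small $\zeta>0$, put
\[
W(\tau,x)\define1-\zeta\big(G(\tau+\sigma,x)-\eta(1+\tau)\big),\qquad0\le\tau\le1.
\]
Then $W\ge1/2$ and $W(0,\cdot)\ge1-\chi$. By \eqref{eq:H0}, $\partial_\tau W-\calH[W]\ge\zeta\eta-C\zeta^2>0$. So \eqref{eq:cons} gives $T_NW(\tau)\le W(\tau+1/N)$ for large $N$. Hence $S_1(1-\chi)\le W(1,\cdot)$, which is at most $1-\zeta\eta$ on the unit ball.

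\emph{Step 2: equality propagates backward.} Write $V(\tau)=S_\tau f$ and $V'(\tau)=S_\tau f'$. The function $V'$ is uniformly continuous in $(\tau,x)$, and it is positive by \eqref{eq:S}. Suppose that $V=V'$ at $(\tau_0,x_0)$, and let $z\in\BR^d$. For a large integer $J$ put
\[
\ell^2=\tau_0/J,\qquad\tau_i=\tau_0-i\ell^2,\qquad z_i=x_0+i(z-x_0)/J.
\]
We claim that, for each $i\le J$, equality holds at some $(\tau_i,x_i)$ with $|x_i-z_i|\le\ell/2$.

Suppose that the claim holds for $i$ and fails for $i+1$. Put $\chi_\ell=\chi((\cdot-z_{i+1})/\ell)$. Then $V(\tau_{i+1})\le(1-\eta'\chi_\ell)V'(\tau_{i+1})$ for some $\eta'\in(0,1)$. By subadditivity,
\[
V(\tau_i,x_i)\le(1-\eta')V'(\tau_i,x_i)+\eta'\,S_{\ell^2}\big[(1-\chi_\ell)V'(\tau_{i+1})\big](x_i).
\]
For every $\omega>0$ and all large $J$, uniform continuity and boundedness give
\[
|V'(\tau_{i+1},y)-V'(\tau_i,x_i)|\le\omega+C_\omega|y-x_i|^2.
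\]
So \eqref{eq:tails} and \eqref{eq:S} show that, uniformly in $i$ as $J\to\infty$,
\[
S_{\ell^2}\big[(1-\chi_\ell)V'(\tau_{i+1})\big](x_i)=V'(\tau_i,x_i)\,S_1(1-\chi)\Big(\frac{x_i-z_{i+1}}{\ell}\Big)+o(1).
\]
For large $J$ we have $|x_i-z_{i+1}|\le\ell$, and $V'(\tau_i,x_i)$ is bounded away from zero. By \eqref{eq:avoid}, the last display is less than $V'(\tau_i,x_i)$. This contradicts equality at $(\tau_i,x_i)$ and proves the claim.

Taking $i=J\to\infty$ gives $f(z)=f'(z)$. Since $z$ was arbitrary, $f\equiv f'$.
\end{proof}

\emph{Existence of an eigenfunction.} For $\lambda\ge1$ define $R^{(\lambda)}f(x)\define(S_{\lambda^2-1}f)(\lambda x)$, and put $R=R^{(2)}$. By \eqref{eq:S}, $R^{(\lambda)}R^{(\lambda')}=R^{(\lambda\lambda')}$. By \eqref{eq:tails},
\begin{equation}\label{eq:Rtail}
R\psi\le C\psi^2,\qquad R\sqrt\psi\le C\psi.
\end{equation}
In particular $R$ is Lipschitz on $\calK$.

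Adding to $\calF$ a centered Gaussian law with the covariance of a member of $\calF_1$ changes neither $H$ nor $S$. The enlarged family is non-lattice. Apply Theorem~\ref{thm:holder} to it, with initial function $D_Nf$ and a fixed $h$, and let $N\to\infty$. This gives
\[
|Rf(x)-Rf(x')|\le C\|f\|_\infty|x-x'|^{c}.
\]
With \eqref{eq:Rtail}, it follows that $R$ maps bounded subsets of $\calK$ to precompact ones.

Fix a nonzero, compactly supported $f_0\in\calK$. By \eqref{eq:S}, $Rf_0\ge c_0f_0$ for some $c_0>0$. For $\eta>0$, apply Schauder's theorem to the map $f\mapsto(Rf+\eta f_0)/\|Rf+\eta f_0\|$ on the unit ball of $\calK$. We get $f_\eta$ with
\[
\|f_\eta\|=1,\qquad\kappa_\eta f_\eta=Rf_\eta+\eta f_0.
\]
Let $a>0$ be the largest number with $f_\eta\ge af_0$. Then $\kappa_\eta f_\eta\ge c_0af_0$, so $\kappa_\eta\ge c_0$. Letting $\eta\to0$ along a subsequence gives a nonzero $U\in\calK$ and a real $\alpha$ with $RU=4^{-\alpha}U$. This $U$ is positive and H\"older continuous, and $U\le C\psi^2$. We normalize it by $U(0)=1$.

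\emph{Convergence to the eigenfunction.} Put $\hat R=4^\alpha R$. For every $\eta>0$ there is $C_1$ with
\begin{equation}\label{eq:cover}
\psi\le C_1U+\eta\sqrt\psi.
\end{equation}
With $\eta$ small, \eqref{eq:Rtail} gives $\hat R\psi\le C_1U+\psi/2$. Therefore
\begin{equation}\label{eq:orbit}
\hat R^j\psi\le2C_1U+2^{-j}\psi.
\end{equation}
We claim that
\begin{equation}\label{eq:conv}
\text{for every $f\in\calK$, the sequence $\hat R^jf$ converges in norm to a multiple of $U$.}
\end{equation}
The sequence is bounded by \eqref{eq:orbit}, and hence precompact. Its set $\calL$ of limit points is mapped into itself by $\hat R$, and each $F\in\calL$ has $\sup F/U<\infty$. By subadditivity and \eqref{eq:orbit}, for $a,\eta\ge0$,
\begin{equation}\label{eq:key}
F\le aU+\eta\psi\text{ for some }F\in\calL\quad\Longrightarrow\quad F'\le(a+2C_1\eta)U\text{ for all }F'\in\calL.
\end{equation}
In particular $b\define\sup F/U$ is the same for all $F\in\calL$.

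Suppose that some $F\in\calL$ differs from $bU$. Then $b>0$, and Lemma~\ref{lem:strict} gives $\hat RF<bU$ everywhere. Choose a closed ball outside which $U\le\psi/(4C_1)$. Then choose $\eta\in(0,b)$ with $\hat RF\le(b-\eta)U$ on that ball. On all of $\BR^d$,
\[
\hat RF\le(b-\eta)U+\frac{\eta}{4C_1}\psi.
\]
Now \eqref{eq:key} gives $b\le b-\eta/2$, a contradiction. This proves \eqref{eq:conv}.

\emph{The remaining claims.} The proof of \eqref{eq:conv} applies to any nonzero eigenfunction of $R$ in $\calK$. Applying it to two of them, in both orders, shows that they have the same eigenvalue and are proportional. This gives uniqueness.

Since $R^{(\lambda)}$ commutes with $R$, we have $R^{(\lambda)}U=\kappa(\lambda)U$. The function $\kappa$ is multiplicative with values in $(0,1]$, so $\kappa(\lambda)=\lambda^{-2\alpha}$. This is \eqref{eq:selfsim}.

Lemma~\ref{lem:strict}, applied to $U$ and the constant $\max U$, gives $\alpha>0$. Integrating the inequality in \eqref{eq:S} gives $\alpha\le d/2$. Finally, a locally uniform limit of solutions of a monotone, consistent scheme is a viscosity solution of the limiting equation \cite{BSo}. Here the limit $\tau^{-\alpha}U(x/\sqrt\tau)$ is positive, the function $H_0$ is convex and hence continuous, and the Taylor expansion behind \eqref{eq:cons} holds wherever the test function is positive. So the limit solves $\partial_\tau W=\calH[W]$, which is \eqref{eq:eigen}. \qed

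\section{Proof of Theorem~\ref{thm:llt}}\label{app:llt}

In this appendix $N$ is a power of four. Define
\[
\hat R_Nf(x)\define4^\alpha(T_N^{3N}f)(2x),\qquad\Pi_{N,j}\define\hat R_{4^{j-1}N}\cdots\hat R_{4N}\hat R_N,\qquad F_n(x)\define n^\alpha T^nf(\sqrt n\,x).
\]
Then $F_{4N}=\hat R_NF_N$.

\emph{Stability.} The bounds \eqref{eq:Rtail} hold for $\hat R_N$, uniformly in $N$. A function bounded by both $\eta$ and $C\psi^2$ has norm at most $\sqrt{C\eta}$. So Proposition~\ref{prop:limit} gives $\|\hat R_NF-\hat RF\|\to0$ for each $F\in\calK$. Since $U$ is H\"older continuous, it also gives
\[
e_N\define\|\hat R_NU-U\|\le CN^{-c}.
\]
Use \eqref{eq:cover} with a small $\eta$. For $a,b\ge0$ we obtain $\hat R_N(aU+b\psi)\le a'U+b'\psi$, where
\[
a'=a+C_1b,\qquad b'=b/2+e_N(a+C_1b).
\]
Thus $a'+2C_1b'\le(1+2C_1e_N)(a+2C_1b)$. The $e_N$ are summable over powers of four, so $\|\Pi_{N,j}\psi\|\le C$ for all $N$ and $j$. Subadditivity and a telescoping sum now give
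\begin{equation}\label{eq:stab}
\|\Pi_{N,j}F-\Pi_{N,j}F'\|\le C\|F-F'\|,\qquad\|\Pi_{N,j}U-U\|\le CN^{-c}.
\end{equation}

For $N\le n\le4N$ and $\tau=n/N$, we have $F_n(x)=\tau^\alpha(T_N^{n-N}F_N)(\sqrt\tau\,x)$. By Proposition~\ref{prop:limit} and \eqref{eq:selfsim}, for each fixed $b\ge0$,
\begin{equation}\label{eq:between}
\|F_n-bU\|_\infty\le4^\alpha\|F_N-bU\|+o(1).
\end{equation}

\emph{Part (i).} For one large $N$, \eqref{eq:tails} gives $F_N\in\calK$. By \eqref{eq:stab}, $\|F_N\|$ is bounded along all later powers of four. The times in between are covered by \eqref{eq:tails}.

\emph{Part (ii).} Let $\eta>0$. By \eqref{eq:stab} there are a compactly supported $\tilde U\in\calK$ and an $N$ such that $\|\Pi_{N,j}\tilde U-U\|\le\eta$ for all $j$. Put $v_n\define T^{n-N}D_N\tilde U$. The argument for \eqref{eq:between} gives
\[
\limsup_{n\to\infty}\ \sup_x\big|(n/N)^\alpha v_n(\sqrt n\,x)-U(x)\big|\le4^\alpha\eta.
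\]
If $\eta$ is small, then $v_n\ge cn^{-\alpha}$ on $\{|x|\le2A\sqrt n\}$ for large $n$. By hypothesis, $T^kf\ge c\,D_N\tilde U$ for some $k$. Hence $T^nf\ge c\,v_{n-k+N}$, which proves the lower bound.

\emph{Part (iii).} Since $f$ is continuous and decays exponentially, there are $c>0$ and a function $\omega$, with $\omega(h)\to0$ as $h\to0$, such that
\[
|f(x+y)-f(x)|\le\omega(h)\,e^{-c|x|}\qquad(|y|\le h).
\]
Subadditivity and part (i), applied to $e^{-c|x|}$, give $|T^Nf(x+y)-T^Nf(x)|\le C\omega(h)N^{-\alpha}$. Now apply Theorem~\ref{thm:holder} to $T^Nf$ for $3N$ steps. For each small $h$,
\[
|F_{4N}(x)-F_{4N}(x')|\le C_h\big(|x-x'|+N^{-1/2}\big)^{\beta_h}+C\omega(h),
\]
and the last constant does not depend on $h$. Each $F_N$ is uniformly continuous, so this bound makes the sequence equicontinuous. Also $F_{4N}\le C\psi^2$ for large $N$. Hence the sequence has a limit point $F$ in $\calK$.

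Since $\hat R_N\to\hat R$ pointwise on $\calK$ with a uniform Lipschitz bound, every $\hat R^jF$ is also a limit point. By \eqref{eq:conv}, so is some multiple $bU$. Starting from a large $N$ at which $\|F_N-bU\|$ is small, \eqref{eq:stab} shows that this distance stays small at all later powers of four. Thus $F_N\to bU$, and \eqref{eq:between} extends uniform convergence to all $n$.

Finally, $T^kf\ge\mu_*^{*k}*f$, which is positive on any given ball for large $k$, by \eqref{eq:stone}. So part (ii) applies and gives $b>0$. \qed

\section{Proof of Theorem~\ref{thm:dp}}\label{app:dp}

By \eqref{eq:tilt}, we must estimate $u_n=T^nu_0$ on $\{|x|\le A\sqrt n\}$. The family $\{\mu_\theta\}$ is weakly compact and satisfies (A1) and (A2). We have $0\le u_0(x)\le e^{-t|x|}$, and $u_0>0$ on $(-\infty,0)$. By \eqref{eq:danskin}, some extremal $\mu_\theta$ has nonnegative mean. It is not a point mass, so it charges $(c_0,\infty)$ for some $c_0>0$. Therefore
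\begin{equation}\label{eq:pos}
u_k>0\quad\text{on }(-\infty,c_0k).
\end{equation}
By \eqref{eq:danskin} again, $H(p,0)\ge0$. A Taylor expansion gives
\begin{equation}\label{eq:HK}
H(-s,0)=K(t+s)-K(t)-rs+O(s^2).
\end{equation}

We use the following facts from \cite{vdD}. Sets that are first-order definable over the real field from compact subanalytic sets are globally subanalytic. A globally subanalytic function of $\lambda>0$ either vanishes near zero or is asymptotic to $c\lambda^q$ as $\lambda\to0$, with $c\ne0$ and $q$ rational. By Assumption~\ref{as:tame}, $H$ is globally subanalytic.

\paragraph{Parts (b) and (c).} If $\Gamma(s)=O(s^2)$, then \eqref{eq:HK} and $H(\cdot,0)\ge0$ give $|H(p,B)|\le C(p^2+|B|)$. So the functions $H_\lambda(p,B)\define\lambda^{-2}H(\lambda p,\lambda^2B)$ are locally uniformly bounded. By the facts above they converge pointwise, as $\lambda\to0$, to a function $H_0$ with the required homogeneity. They are convex, so the convergence is locally uniform. The function
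\[
\lambda\longmapsto\sup_{p^2+|B|=1}|H_\lambda(p,B)-H_0(p,B)|
\]
is globally subanalytic and tends to zero. It is therefore $O(\lambda^{2\gamma})$ for some $\gamma\in(0,1/2]$, which is (A3). Parts (b) and (c) now follow from Theorem~\ref{thm:llt} and \eqref{eq:pos}.

\paragraph{Part (a).} All the measures have mass at most one, so $u_n\le1$. For the lower bound, \eqref{eq:HK} shows that $H(p,0)/p^2$ is unbounded on one side of zero. On that side, $H(p,0)\ge c|p|^q$ for small $|p|$ and some $q<2$. We treat the side $p<0$. For the other side, replace the targets $\ell_k$ below by $-\ell_k$. Thus, for each small $s>0$, some $\mu$ in the family has
\begin{equation}\label{eq:cheap}
m_\mu\ge cs^{q-1},\qquad g_\mu\le s\,m_\mu.
\end{equation}

Interpret $T$ as a weighted walk. Choosing $\mu$ multiplies the weight by $1-g_\mu$ and moves the position from $x$ to $x-Y$, where $Y\sim\mu/(1-g_\mu)$. For any strategy, $u_n(x)$ is at least the expectation of the weight times $u_k(\text{position})$ when $k$ steps remain. By \eqref{eq:danskin} we can \emph{idle} for any number of steps: a fixed sequence drawn from at most two extremal measures keeps the weight unchanged and has total mean $O(1)$.

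Fix $\eta\in(0,1/4)$ with $(\frac12+2\eta)(q-1)<\frac12-\eta$. Let $k$ be large and let $0\le D\le2k^{1/2+\eta}$. Take $\mu$ from \eqref{eq:cheap} with $s=k^{-1/2-2\eta}$, and use it $\lfloor D(1-g_\mu)/m_\mu\rfloor$ times. By the choice of $\eta$, this number is at most $k$. Idle for the rest of a block of $k$ steps. The sum of the steps in this block has mean $D+O(1)$ and variance $O(k)$. The weight of the block is at least $1-sD\ge1-2k^{-\eta}$.

For a large constant $b$, define targets
\[
\ell_k\define\sqrt k\,\min\{k^\eta,\ b(n/k)^\eta\},\qquad\text{so that }2^{1/4}\le\ell_{2k}/\ell_k\le2.
\]
Say that the walk is \emph{on track at $k$} if, with $k$ steps remaining, it is within $\ell_k/10$ of $\ell_k$. If it is on track at $2k$, its position exceeds $\ell_k$ by some $D\in[0,2\ell_k]$. Run the block above with this $D$. By Chebyshev's inequality, the walk fails to be on track at $k$ with probability at most
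\[
Ck/\ell_k^2\le C\big(k^{-2\eta}+b^{-2}(k/n)^{2\eta}\big).
\]

Let $k_1$ be the power of two in $(n/4,n/2]$, and let $k_0$ be a fixed power of two. Choose $k_0$ and $b$ large, independently of $n$. Summing over the powers of two between $k_0$ and $k_1$, we find that a walk on track at $k_1$ is on track at $k_0$, with weight at least $1/2$, with probability at least $1/2$.

For the first $n-k_1$ steps we idle. Extremal measures have positive variance, and $\ell_{k_1}\asymp\sqrt n$. By the Berry--Esseen theorem, the walk is on track at $k_1$ with probability at least $c$, uniformly over starting points $|x|\le A\sqrt n$.

Finally, $\ell_{k_0}=k_0^{1/2+\eta}$ for large $n$, and $2\ell_{k_0}<c_0k_0$ if $k_0$ is large. By \eqref{eq:pos} and continuity, $u_{k_0}\ge c$ on $[-2\ell_{k_0},2\ell_{k_0}]$. Hence $u_n(x)\ge c$ for $|x|\le A\sqrt n$ and all large $n$. \qed

\end{document}
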